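\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\newcommand{\tr}{\operatorname{\mathsf{trace}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}

\title{Sums of squares in matrix entries detect homogeneous\\ trace inequalities in von Neumann algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a real symmetric form of even degree $m\ge4$ in non-commuting variables $x_1,\dots,x_g$. We prove that $f$ has non-negative trace in every tracial von Neumann algebra if and only if, for every $\varepsilon>0$, the trace of $f+\varepsilon(x_1^2+\dots+x_g^2)^{m/2}$ on $n\times n$ symmetric matrices is a quotient of sums of squares of degree $O(n^{1/m})$ in the entries. Degree $o(n^{1/m})$ is possible only for sums of Hermitian squares and commutators. We apply this to the coefficients of $\tr((A+tB)^m)$.
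\end{abstract}

\section{Introduction}

Let $S_{m,r}(A,B)$ be the sum of the words of length $m$ in $A$ and $B$ in which $B$ occurs $r$ times. Its trace is the coefficient of $t^r$ in $\tr((A+tB)^m)$. Our starting point is a question of Collins, Dykema, and Torres-Ayala (see~\cite{CDTA}):
\begin{question}\label{q:CDTA}
If $m$ and $r$ are even, is $\tr S_{m,r}(A,B)\ge0$ for all symmetric matrices $A$ and $B$?
\end{question}
Lieb and Seiringer (see~\cite{LS}) showed that the same inequality, for positive semidefinite matrices and all $m$ and $r$, is equivalent to the conjecture of Bessis, Moussa, and Villani in~\cite{BMV}. That conjecture is now a theorem of Stahl (see~\cite{Stahl}), which P\u{a}unescu, R\u{a}dulescu, and Thom extended to tracial von Neumann algebras in~\cite{PRT}. Hein\"avaara's tracial joint spectral measure (see~\cite{Hein}) answers Question~\ref{q:CDTA} positively. All of these proofs are analytic.

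Two kinds of algebraic certificate have been sought. The first writes $S_{m,r}$ as a sum of Hermitian squares and commutators, and usually does not exist (see~\cite{CKP,CDTA}). The second is a sum of squares in the commuting entries of $A$ and $B$. Kim, Miller, and Zinnel found one for $(m,r)=(4,2)$ in~\cite{KMZ}, and Green and Kim found one for $(6,2)$ in~\cite{GK}. The article~\cite{KMZ} also treats $(8,4)$ for $n\le5$ and diagonal $A$, although no certificate of the first kind exists there. It asks a strengthened form of the following:
\begin{question}\label{q:KMZ}
If $m$ and $r$ are even, is $\tr S_{m,r}(A,B)$ a sum of squares in the entries of the $n\times n$ symmetric matrices $A$ and $B$, for every $n$?
\end{question}

By Artin's solution of Hilbert's 17th problem (see~\cite{BCR}), a certificate of the second kind always exists if a denominator is allowed. The strength of the method is therefore measured by how the degree of the denominator grows with $n$. We study this growth for arbitrary homogeneous trace inequalities.

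For a real polynomial $F$, let $\delta(F)$ be the least degree of a non-zero sum of squares $q$ such that $qF$ is a sum of squares, with $\delta(F)=\infty$ if there is none. Let $f\in\mathbb R\langle x_1,\dots,x_g\rangle$ be a form of degree $m=2d$ with $f=f^*$, where $*$ reverses words. Put
\[
\delta_n(f)=\delta\big(\tr f(X_1,\dots,X_g)\big),\qquad H=x_1^2+\dots+x_g^2,
\]
where the $X_a$ are symmetric $n\times n$ matrices of commuting variables. Let $\Theta$ be the cone of forms of degree $m$ which are sums of commutators and of Hermitian squares $pp^*$ of forms of degree $d$. If $f\in\Theta$, then $\delta_n(f)=0$ for all $n$. Call $f$ \emph{universally trace-positive} if $\tau(f(Y))\ge0$ for every tuple $Y$ of self-adjoint elements in every von Neumann algebra with a faithful normal tracial state $\tau$.

\begin{theorem}\label{thm:main}
Let $f=f^*$ be a real non-commutative form of degree $m=2d\ge4$.
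\begin{itemize}
\item[(a)] If $f$ is universally trace-positive, then $\delta_n(f+\varepsilon H^d)=O(n^{1/m})$ for every fixed $\varepsilon>0$.
\item[(b)] If $f$ is not universally trace-positive, then $\delta_n(f)/n^{1/m}\to\infty$.
\item[(c)] If $f\notin\Theta$, then $\liminf_n\delta_n(f)/n^{1/m}>0$.
\end{itemize}
In particular, $f$ is universally trace-positive if and only if $\delta_n(f+\varepsilon H^d)=O(n^{1/m})$ for every $\varepsilon>0$.
\end{theorem}

So an inequality that is proved for matrices, entry by entry, in degree $O(n^{1/m})$ holds in every tracial von Neumann algebra, including those with no matrix approximations. The order is also sharp: if $f-\varepsilon H^d$ is universally trace-positive for some $\varepsilon>0$, then either $\delta_n(f)=0$ for all $n$, or $\delta_n(f)$ has order exactly $n^{1/m}$. Since Connes' embedding problem has a negative answer (see~\cite{MIP}), positivity on matrices alone does not give this bound.

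\begin{corollary}\label{cor:Connes}
For some $g$ there is a symmetric quartic form $f$ such that $\tr f(X)\ge\tr H(X)^2$ for symmetric matrices of every size, but $\delta_n(f)/n^{1/4}\to\infty$.
\end{corollary}

For the coefficients of $\tr((A+tB)^m)$ we obtain the following.

\begin{corollary}\label{cor:BMV}\leavevmode
\begin{itemize}
\item[(a)] For even $m\ge4$ and even $r$, Question~\ref{q:KMZ} has a positive answer if and only if $S_{m,r}\in\Theta$. Otherwise $\delta_n(S_{m,r})$ grows at least like $n^{1/m}$. This happens for $(m,r)=(8,4)$, and whenever $6\le r\le m-6$ and $m\neq14$.
\item[(b)] For $m\ge2$, $0\le r\le m$ and $\varepsilon>0$, we have $\delta_n\big(S_{m,r}(x^2,y^2)+\varepsilon(x^2+y^2)^m\big)=O(n^{1/(2m)})$. If $S_{m,r}(x^2,y^2)\notin\Theta$, for instance if $(m,r)=(6,3)$, this is the exact order for all small $\varepsilon$.
\end{itemize}
\end{corollary}

The closest earlier results characterize trace-positivity in von Neumann algebras by non-commutative certificates. They are due to Klep and Schweighofer (see~\cite{KS}), whose theorem we use, and to Klep, Scheiderer, and Vol\v{c}i\v{c} (see~\cite{KSV}). Certificates for a fixed matrix size appear in~\cite{KSpV}. For general positive definite forms, Reznick's bound on denominators in~\cite{Reznick} is at least linear in the number of variables, which here has order $n^2$. Lower bounds for other forms appear in~\cite{BGP}. The recent announcement~\cite{Blom} gives the rate $D^{-6}$ for degree $D$ certificates of the Motzkin sextic on a cube, a commutative counterpart of the rate in Proposition~\ref{prop:rate}.

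Our proofs borrow several ideas. The averaging in Section~\ref{sec:upper} is a form of the IMS localization used for Schr\"odinger operators. Degree bounds from one-variable polynomial inequalities go back to Stengle (see~\cite{Stengle}). The functional $E$ below is modeled on random matrix versions of free compound Poisson laws (see~\cite{BG}), and we prove its positivity by a truncated form of Schoenberg's argument for exponentials of kernels.

Section~\ref{sec:def} defines the objects that we need. Section~\ref{sec:upper} proves part (a) of Theorem~\ref{thm:main}. Section~\ref{sec:psd} shows that $E$ is non-negative on squares of high degree, and Section~\ref{sec:lower} deduces parts (b) and (c). The corollaries are proved in Section~\ref{sec:cor}.

\subsection{Notation for tuples and constants}

Let $\mathcal V_N$ be the space of $g$-tuples of real symmetric $N\times N$ matrices, with inner product $\langle T,X\rangle=\sum_a\tr(T_aX_a)$ and norm $\|X\|$. The operator norm is $\|\cdot\|_\op$. The length of a word $u$ is $|u|$, and $p_j$ is the homogeneous part of degree $j$ of a polynomial $p$. We scale $f$ so that the absolute values of its coefficients sum to at most $1$. Then $|\tr f(X)|\le\|X\|^m$. The letters $c$ and $C$ denote positive constants that depend only on $m$ and $g$ and may change from line to line. The constants $C_0,C_1,C_2$ also depend only on $m$ and $g$, and do not change.

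\section{Definitions of relevant polynomials, weights, and functionals}\label{sec:def}

\subsection{Definition of $\rho_j$}

Write $h=\sin^2\vartheta$, and define polynomials in $h$ by
\[
\varphi_j=\prod_{0\le i<j}\cos^2(2^i\vartheta)=\frac{\sin^2(2^j\vartheta)}{4^j\sin^2\vartheta},\qquad \ell_j=1-(1-\varphi_j)^{d+1}.
\]
Given $k\ge1$, put $\rho_j=\ell_j-\ell_{j+1}$ for $0\le j<k$, put $\rho_k=\ell_k$, and put $\rho_j=0$ for all other $j$.

\begin{lemma}\label{lem:rho}
The $\rho_j$ have degree at most $(d+1)2^k$ and sum to $1$. For $h\in[0,1]$,
\[
\rho_j\ge0,\qquad h\rho_j\le(d+1)4^{-j},\qquad \sum_j2^{-mj}\rho_j\le C(h^d+2^{-mk}).
\]
\end{lemma}
\begin{proof}
We have $\deg\varphi_j<2^j$ and $1=\varphi_0\ge\varphi_1\ge\dots\ge0$, so $1=\ell_0\ge\ell_1\ge\dots\ge0$. Next, $\rho_j\le\ell_j\le(d+1)\varphi_j$ and $h\varphi_j\le4^{-j}$. Finally, $1-\varphi_j\le\sum_{i<j}\sin^2(2^i\vartheta)\le4^jh$, so $\rho_j\le\min\{1,(4^{j+1}h)^{d+1}\}$ for $j<k$. The last inequality follows by summing separately over $4^jh\ge1$ and $4^jh<1$.
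\end{proof}

\subsection{Definition of $w$}

For an integer $D\ge1$ and a real number $\sigma\ge1$, let
\[
\tilde w(t)=\frac1\pi(1+t^2)^{-m-1}\Big(1+\frac{\sigma^2t^2}{D^2}\Big)^{-2D}.
\]
Let $w=w_{D,\sigma}$ equal $\tilde w$ for $|t|\le8D/\sigma$ and $0$ elsewhere.

\begin{lemma}\label{lem:w}
Let $P(t)=\sum P_jt^j$ be a real polynomial of degree at most $l<D$.
\begin{itemize}
\item[(a)] $\int|t|^je^{\sigma^2t^2/(8D)}w\le1$ for $0\le j\le2m$.
\item[(b)] $\int t^2P^2w\le65(l+1)D\sigma^{-2}\int P^2w$.
\item[(c)] For $R\ge1$ we have $\sum_jR^{2j}P_j^2\le\beta(R,\sigma)\int P^2w$, where $\beta(R,\sigma)=C_0R^{2m+2}e^{8\sigma R}$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) follows from $\log(1+y)\ge y/16$ for $0\le y\le64$.

Put $b=(l+1)/D\le1$ and $a=\sqrt{(l+1)D}/\sigma$. For $|y|\ge1$, Bernoulli's inequality $1+by^2\ge(1+y^2)^b$ gives
\[
\frac{\tilde w(ay)}{\tilde w(a)}\le\Big(\frac{1+b}{1+by^2}\Big)^{2D}\le(e^2y^{-4})^{l+1}.
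\]
The $j$th Legendre polynomial has absolute value at most $|2y|^j$ for such $y$. Expanding $P(ay)$ in Legendre polynomials gives $P(ay)^2\le\frac{(l+1)^2}{2a}(2y)^{2l}\int_{-a}^aP^2$. Since $\tilde w(a)\le w$ on $[-a,a]$,
\begin{equation}\label{eq:range}
\int_{|t|\ge8a}t^2P^2\tilde w\le a^2\,\frac{(l+1)^2}{2l+1}\,\frac{e^2}8\Big(\frac{e^2}{16}\Big)^l\int P^2w\le a^2\int P^2w.
\end{equation}
The interval $|t|\le8a$ contributes at most $64a^2\int P^2w$, which proves (b).

Taking $l=D-1$ in \eqref{eq:range} shows that $\int P^2\tilde w\le2\int P^2w$. The function
\[
G(z)=\pi^{-1/2}P(z)(1-iz)^{-m-1}(1-i\sigma z/D)^{-2D}
\]
is holomorphic on the closed upper half-plane, is $O(1/|z|)$, and has $|G|^2=P^2\tilde w$ on $\mathbb R$. By Cauchy's formula and the Cauchy--Schwarz inequality, $|G(z)|^2\le(4\pi\operatorname{Im}z)^{-1}\int P^2\tilde w$. As $P$ is real, for all non-real $z$ we get
\[
|P(z)|\le C|\operatorname{Im}z|^{-1/2}(1+|z|)^{m+1}e^{2\sigma|z|}\Big(\int P^2w\Big)^{1/2}.
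\]
Integrating over the circle $|z|=2R$ gives $(2R)^j|P_j|\le CR^{m+1}e^{4\sigma R}(\int P^2w)^{1/2}$, and (c) follows.
\end{proof}

\subsection{Definition of $E$}\label{sec:E}

A \emph{trace function} is a real function on non-empty words that is invariant under rotation and reversal, extended linearly. A tuple $Z$ of symmetric matrices gives the trace function $L_Z(u)=\tr u(Z)$. For a trace function $L$, define a formal power series in $T\in\mathcal V_N$ by
\[
\kappa_L(T)=\sum_u\frac{L(u)}{2|u|}\tr u(T'),\qquad T'=2T/N.
\]
Suppose $Z$ has size $M$, and $V$ is an $N\times M$ matrix of independent standard Gaussians. Then, as formal series,
\begin{equation}\label{eq:Wishart}
\Ex\exp\langle T,VZV^\top/N\rangle=\det\Big(I-\sum_aT'_a\otimes Z_a\Big)^{-1/2}=\exp\kappa_{L_Z}(T).
\end{equation}

For an integer $K\ge m$ and $\zeta>0$, call a trace function $L$ \emph{$(K,\zeta)$-admissible} if
\begin{itemize}
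\item $L(u)=0$ unless $2\le|u|\le K$, and
\item the matrix $[L(uv^*)]+\zeta I$, indexed by the non-empty words of length at most $K$, is positive semidefinite.
\end{itemize}
Fix such an $L$, together with $\lambda\in(0,1]$ and $\sigma_1\ge1$. Put $\eta=\zeta\beta(1,\sigma_1)$, and assume $\eta\le1$. These data stay fixed while $N\to\infty$. Constants written $C'$ or $O(\cdot)$ may depend on them, but not on $N$. Put
\[
J=\lceil N^{3/4}\rceil,\qquad w_1=w_{J+1,\sigma_1}.
\]

Let $W$ be the random tuple with rows and columns indexed by $0,\dots,2K$ in which $W_a$ has the entry $\epsilon_{i,a}$ in positions $(i-1,i)$ and $(i,i-1)$, and zeros elsewhere. Here the $\epsilon_{i,a}$ are independent uniform signs. Let $\xi=VWV^\top/N$, where $V$ has independent standard Gaussian columns $z_0,\dots,z_{2K}\in\mathbb R^N$. Thus
\begin{equation}\label{eq:xi}
\langle T,\xi\rangle=\sum_{i=1}^{2K}\sum_{a=1}^g\epsilon_{i,a}\,z_{i-1}^\top T'_az_i.
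\end{equation}
Let $t_1,\dots,t_\ell$ be the points of a Poisson process of intensity $(\lambda\eta N/K)w_1(t)\,dt$. Using independent copies $W^{(i)}$ of $W$ and a new Gaussian matrix $V$, put
\[
Z=t_1W^{(1)}\oplus\dots\oplus t_\ell W^{(\ell)},\qquad \Xi=VZV^\top/N.
\]
The tuple $\Xi$ is a compound Poisson sum, so $\Ex e^{\langle T,\Xi\rangle}=e^{\psi(T)}$ as formal series, where
\[
\psi(T)=\frac{\lambda\eta N}K\,\Ex\int\big(e^{t\langle T,\xi\rangle}-1\big)w_1(t)\,dt.
\]
Finally, put $\kappa=\kappa_{\lambda NL}$. For a polynomial $p$ on $\mathcal V_N$, define
\begin{equation}\label{eq:E}
E(p)=\big(e^{\kappa(\partial)+\psi(\partial)}p\big)(0)=\Ex\big[(e^{\kappa(\partial)}p)(\Xi)\big].
\end{equation}
Here a series in $T$ acts on polynomials by replacing each linear form $\langle T,X\rangle$ with the derivative $\partial_X$ in the direction $X$.

\section{Proof of the upper bound}\label{sec:upper}

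In this section $f$ is universally trace-positive. The \emph{ball} consists of the tuples $X$ of real symmetric matrices, of any size, with $H(X)\preceq I$. For non-commutative polynomials, the order $\succeq$ and the norm $\|\cdot\|_\op$ refer to all evaluations on the ball. We write $p\sim q$ if $p$ and $q$ have the same trace at every symmetric tuple. We use two known results.
\begin{itemize}
\item For each $\varepsilon>0$ there is a symmetric $P\succeq0$ with $P\sim f+\varepsilon$. Indeed, by \cite[Theorem 3.12]{KS}, $f+\varepsilon$ is a sum of commutators and of terms $r^*r$ and $r^*(1-x_a^2)r$, and we may take real parts of the coefficients.
\item Every symmetric $P\succeq0$ of degree at most $D$ is a sum of terms $r^*r$ and $r^*(1-H)r$ with $\deg r\le D/2+1$. This is the convex Positivstellensatz \cite[Theorem 1.1]{HKM}.
\end{itemize}

\subsection{An error term that vanishes at the origin}

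\begin{lemma}\label{lem:H}
For each $\varepsilon>0$ there is a symmetric $P\succeq0$ with $P\sim f+\varepsilon H$.
\end{lemma}
\begin{proof}
Let $0<\theta<1/2$, and choose a symmetric $P_0\sim f$ with $P_0\succeq-\varepsilon\theta$. Evaluation at $0$ shows that $P_0$ has no constant term. Let $\chi(h)=h\chi_1(h)$ be a continuous function from $[0,1]$ to $[0,1]$ which is $0$ on $[0,\theta]$ and $1$ on $[2\theta,1]$. For $X$ in the ball, the tuple $Y_a=\chi(H)X_a\chi(H)$ is in the ball. The matrix $P_0(Y)$ is supported on the spectral subspace where $H\ge\theta$, so $P_0(Y)\succeq-\varepsilon H$.

We have $P_0(Y)=HP_1H$, where $P_1$ is a fixed polynomial in $X$ and $\chi_1(H)$. Replace $\chi_1$ by a sufficiently close polynomial approximation. Then each $Y_a$ is a symmetric polynomial, and
\[
P_0(Y)\succeq-2\varepsilon H,\qquad |\chi|\le2,\qquad \sqrt h\,|1-\chi(h)|\le2\sqrt\theta\quad\text{on }[0,1].
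\]
Since $x_a^2\preceq H$, it follows that $Y_a^2\preceq16H$ and $\|x_a-Y_a\|_\op\le6\sqrt\theta$.

By telescoping, $f(x)-f(Y)$ is a combination of products of $m$ factors. One factor is some $x_a-Y_a$, and each of the others is some $x_b$ or $Y_b$. Rotate each product so that $x_a-Y_a$ is neither first nor last, and symmetrize. This gives $P_2\sim f(x)-f(Y)$ with $P_2\succeq-C\sqrt\theta H$. Hence $f\sim P_0(Y)+P_2\succeq-(2\varepsilon+C\sqrt\theta)H$, and both $\varepsilon$ and $\theta$ are arbitrarily small.
\end{proof}

\subsection{Averaging over scales}

Let $\mathcal C_D$ be the convex cone of polynomials that are equivalent under $\sim$ to a sum of products $PQ$, where $P,Q\succeq0$ are symmetric of degree at most $D$. If $P\succeq0$ is symmetric, then $Pr\sim P(r+r^*)/2$. So when $P$ and $r$ have degree at most $D$,
\begin{equation}\label{eq:norm}
\|r\|_\op P\pm Pr\in\mathcal C_D.
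\end{equation}

\begin{proposition}\label{prop:rate}
Fix $\varepsilon>0$. For all $k\ge1$ we have $f+\varepsilon H^d+\varepsilon2^{-mk}\in\mathcal C_D$ with $D=O(2^k)$.
\end{proposition}
\begin{proof}
Write $\rho_j$ for $\rho_j(H)$, and put $\Omega=\sum_j2^{-mj}\rho_j$. By Lemma~\ref{lem:rho}, it suffices to prove $f+\varepsilon\Omega\in\mathcal C_{O(2^k)}$ for every fixed $\varepsilon>0$. We will choose an integer $M$ and a number $\varepsilon'>0$, both independent of $k$. All polynomials below then have degree $O(2^k)$, and we write $\mathcal C$ for the cone.

For $-M<b\le k$, put
\[
\chi_b=\sum_{b\le j<b+M}\rho_j,\qquad Y^{(b)}=(\chi_bx_a\chi_b)_{a=1}^g,\qquad s_b=\sqrt{2(d+1)}\,2^{-b}.
\]
Lemma~\ref{lem:rho} gives $H(Y^{(b)})\preceq\chi_bH\chi_b\preceq s_b^2\chi_b\preceq s_b^2$. So we may substitute $Y^{(b)}/s_b$ into the polynomial that Lemma~\ref{lem:H} provides for $\varepsilon'$. By homogeneity, $f(Y^{(b)})+\varepsilon's_b^m\chi_b\in\mathcal C$. Each $\rho_j$ occurs in $M$ of the $\chi_b$, always with $b>j-M$. Therefore
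\begin{equation}\label{eq:windows}
\frac1M\sum_bf(Y^{(b)})+C\varepsilon'2^{mM}\Omega\in\mathcal C.
\end{equation}

Now let $u=x_{a_1}\cdots x_{a_m}$. For $\mathbf j\in\{0,\dots,k\}^{2m}$, let $j_-$ and $j_+$ be its least and greatest entries, and put
\[
u_{\mathbf j}=(\rho_{j_1}x_{a_1}\rho_{j_2})\cdots(\rho_{j_{2m-1}}x_{a_m}\rho_{j_{2m}}).
\]
Then $u=\sum_{\mathbf j}u_{\mathbf j}$, and $u_{\mathbf j}$ occurs in $u(Y^{(b)})$ exactly when $j_+-M<b\le j_-$. Hence
\[
u-\frac1M\sum_bu(Y^{(b)})=\sum_{\mathbf j}\min\Big\{1,\frac{j_+-j_-}M\Big\}u_{\mathbf j}.
\]
Rotating one factor $\rho_{j_-}$ to the front gives $u_{\mathbf j}\sim\rho_{j_-}r_{\mathbf j}$. In $r_{\mathbf j}$, each letter is still adjacent to a factor carrying the larger of its two indices. Since $\|x_a\rho_j\|_\op\le C2^{-j}$,
\[
\|r_{\mathbf j}\|_\op\le C2^{-mj_-}\prod_{i=1}^{2m}2^{-(j_i-j_-)/2}.
\]
Thus the sum of $(j_+-j_-)\|r_{\mathbf j}\|_\op$ over all $\mathbf j$ with $j_-=j$ is at most $C2^{-mj}$. By \eqref{eq:norm},
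\[
f-\frac1M\sum_bf(Y^{(b)})+\frac CM\Omega\in\mathcal C.
\]
Add this to \eqref{eq:windows}, choose $M$ large, and then choose $\varepsilon'$ small.
\end{proof}

\subsection{Passing to the entries}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Evaluate at symmetric $n\times n$ matrices of variables. Put $U=\tr H^d$, which is a sum of squares, and $F=\tr(f+2\varepsilon H^d)$. Call a polynomial matrix a \emph{Gram matrix} if it is a sum of terms $vv^\top$ with polynomial vectors $v$. The trace of a product of two Gram matrices is a sum of squares. Every power of $H$ is a Gram matrix. So is $UI-H^d$, because
\[
|v|^2I-vv^\top=\sum_{i<j}(v_ie_j-v_je_i)(v_ie_j-v_je_i)^\top.
\]
The identity
\[
d(I-H)=(1-U)I+(UI-H^d)+(I-H)^2\sum_{j=0}^{d-2}(d-1-j)H^j
\]
now shows that $I-H$ is a Gram matrix modulo $U-1$. By the convex Positivstellensatz, the trace of an element of $\mathcal C_D$ is congruent modulo $U-1$ to a sum of squares of degree $O(D)$.

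Apply this to Proposition~\ref{prop:rate} with the least $k\ge1$ for which $n2^{-mk}\le1$, and add the non-negative constant $\varepsilon(1-n2^{-mk})$. We obtain $F\equiv\sum_ig_i^2$ modulo $U-1$, with $\deg g_i\le lm$ for a positive integer $l=O(n^{1/m})$. Substitute $X/s$ for $X$, multiply by $s^{2lm}$, and reduce modulo $s^m-U$. With $y=U^{2l-1}F$, this gives
\begin{equation}\label{eq:root}
y\equiv\sum_{i,j=0}^{m-1}G_{ij}s^{i+j}\pmod{s^m-U},
\end{equation}
where $G$ is an $m\times m$ Gram matrix of polynomials in $X$ of degree at most $2lm$.

It remains to eliminate $s$. Regard $y$, $U$ and the entries of a symmetric matrix $G$ as independent real variables. Then \eqref{eq:root} defines a real algebraic set that depends only on $m$. On this set, if $U$ and all principal minors of $G$ are non-negative, then $y\ge0$, as one sees by taking $s=U^{1/m}$. The Positivstellensatz \cite[Corollary 4.4.3]{BCR} gives an identity $yP=y^{2e}+Q$ on this set. Here $P$ and $Q$ are sums of terms, each a square times a product of factors chosen from $U$ and the principal minors. This identity depends only on $m$.

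Substitute our polynomials in $X$. The principal minors of $G$ are sums of squares by the Cauchy--Binet formula, so $P$ and $Q$ become sums of squares of degree $O(l)$. Also $P\ne0$, because $F\ge2\varepsilon U$ implies $y\neq0$. Thus $q=U^{2l-1}P$ shows that $\delta(F)=O(n^{1/m})$.
\end{proof}

\section{Proof of positive semidefiniteness of $E$}\label{sec:psd}

We use the notation of Section~\ref{sec:E}. A \emph{kernel} is a formal power series $\Gamma(S,T)=\Gamma(T,S)$ on $\mathcal V_N\times\mathcal V_N$. Its quadratic form sends $p$ to the value at $0$ of $\Gamma(\partial_X,\partial_{\tilde X})\,p(X)p(\tilde X)$. Write $\Gamma\succeq_J0$ if this form is non-negative for $\deg p\le J$. Equivalently, $\Gamma$ is a sum of terms $a(S)a(T)$, modulo terms of degree greater than $J$ in $S$ or in $T$. This condition is preserved by sums and products.

For a series $\Phi$, put $\Gamma_\Phi(S,T)=\Phi(S+T)-\Phi(S)-\Phi(T)$. We compare $\Gamma_\psi$ and $\Gamma_\kappa$ with
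\[
Q(S,T)=\sum_{1\le|u|\le K}\tr\big(u(S')u(T')^\top\big)\succeq_J0.
\]

\begin{lemma}\label{lem:psi}
$\Gamma_\psi\succeq_J\lambda\zeta NQ$.
\end{lemma}
\begin{proof}
Let $\deg p\le J$. By Lemma~\ref{lem:w}(c) with $R=1$, the quadratic form of $\Gamma_\psi$ at $p$ is
\[
\frac{\lambda\eta N}K\,\Ex\int\big(p(t\xi)-p(0)\big)^2w_1(t)\,dt\ \ge\ \frac{\lambda\zeta N}K\sum_{j=1}^K\Ex\,p_j(\xi)^2.
\]
The form $\Ex\,p_j(\xi)^2$ has kernel $\Ex[a(S)a(T)]$, where $a(T)=\langle T,\xi\rangle^j/j!$. Consider the random variables
\[
\epsilon_{i+1,a_1}\cdots\epsilon_{i+j,a_j}\,(z_i)_b\,(z_{i+j})_{b'},
\]
where $0\le i<K$, where $u=x_{a_1}\cdots x_{a_j}$ is a word, and where $1\le b,b'\le N$. They are orthonormal. By \eqref{eq:xi}, averaging first over the signs and then over the Gaussian vectors, the inner product of this variable with $a(T)$ is $u(T')_{bb'}$. Bessel's inequality gives
\[
\Ex[a(S)a(T)]\succeq_JK\sum_{|u|=j}\tr\big(u(S')u(T')^\top\big).
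\]
Summing over $j$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:kappa}
$\Gamma_\kappa\succeq_J-\frac12\lambda\zeta NQ-C'N\sum_{s=2}^KQ^s$.
\end{lemma}
\begin{proof}
Expand each $\tr u(S'+T')$. Read cyclically, a term that survives in $\Gamma_\kappa$ has $s\ge1$ runs of letters from $S'$ and $s$ runs of letters from $T'$.

When $s=1$, the $|u|$ possible starting positions of the run cancel the factor $1/|u|$ in $\kappa$. These terms therefore sum to
\[
\frac{\lambda N}2\sum_{b,b'=1}^N\ \sum_{u,v}L(uv^*)\,u(S')_{bb'}\,v(T')_{bb'},
\]
where $u$ and $v$ are non-empty. This is $\succeq_J-\frac12\lambda\zeta NQ$ because $L$ is admissible.

There are $O(1)$ terms with $s\ge2$, and their coefficients are $O(N)$. Each has the form
\[
\tr\big(u_1(S')v_1(T')\cdots u_s(S')v_s(T')\big)=a(S)\cdot b(T).
\]
Here the vector $a(S)$ lists the $N^{2s}$ entries of $u_1(S')\otimes\dots\otimes u_s(S')$, and $b(T)$ lists those of $v_1(T')\otimes\dots\otimes v_s(T')$ in a different order. The sum of all these terms is symmetric in $S$ and $T$, so we may symmetrize each one. We then have
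\[
\pm\big(a(S)\cdot b(T)+b(S)\cdot a(T)\big)\preceq_Ja(S)\cdot a(T)+b(S)\cdot b(T)\preceq_J2Q^s,
\]
since each of the two middle kernels is one of the terms in the expansion of $Q^s$.
\end{proof}

\begin{proposition}\label{prop:psd}
For all large $N$, we have $E(p^2)\ge0$ whenever $\deg p\le J$.
\end{proposition}
\begin{proof}
Put $a=\lambda\zeta/2$, let $b$ be the constant $C'$ of Lemma~\ref{lem:kappa}, and put $\Phi(y)=N(ay-b\sum_{s=2}^Ky^s)$. By the two lemmas, $\Gamma=\Gamma_\kappa+\Gamma_\psi-\Phi(Q)\succeq_J0$. By the Leibniz rule, the form $E(p^2)$ has kernel
\[
e^{(\kappa+\psi)(S+T)}=e^{(\kappa+\psi)(S)}e^{(\kappa+\psi)(T)}\cdot e^{\Gamma}\cdot e^{\Phi(Q)}.
\]
The first two of these three factors are $\succeq_J0$. Write $e^{\Phi(y)}=\sum_kh_ky^k$. Every term of $Q^k$ has degree at least $k$ in $S$, so it suffices to show that $h_k\ge0$ for $k\le J$.

Differentiating gives $kh_k=N(ah_{k-1}-b\sum_{s=2}^Ksh_{k-s})$, where $h_0=1$ and $h_k=0$ for $k<0$. Put $M=\max\{1,2bK^2/a\}$. We claim that $h_k\ge Mh_{k-1}$ for $1\le k\le Na/(2M)$. If this holds for smaller indices, then $0\le h_{k-s}\le h_{k-1}/M$ for $s\ge2$. So $kh_k\ge Nah_{k-1}/2$, which proves the claim. Finally, $J\le Na/(2M)$ for large $N$.
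\end{proof}

\section{Proof of the lower bounds}\label{sec:lower}

Proposition~\ref{prop:psd} concerns squares without denominators. We first show that $E$ is negative on $\tr f$ and that its high moments are small. We then take many diagonal blocks to rule out denominators.

\subsection{The value of $E$ at $\tr f$}

\begin{lemma}\label{lem:value}
Suppose that $L(f)=-1$, that $|L(u)|\le\Lambda$ for $|u|\le m$, and that $\lambda\Lambda\le1$. Then
\[
E(\tr f)\le\lambda N(-1+C\eta+C\lambda\Lambda^2)+O(1).
\]
\end{lemma}
\begin{proof}
Our scaling of $f$ gives $\Lambda\ge1$. Let $|u|=m$. For any fixed tuple $Z$, Wick's formula gives
\begin{equation}\label{eq:Wick}
\Ex\tr u(VZV^\top/N)=\sum_\pi N^{k(\pi)-m}\prod_{i=1}^{l(\pi)}L_Z(u_{\pi,i}).
\end{equation}
Here $\pi$ runs over the pairings of the $2m$ entries of $V$. The row indices form $k(\pi)$ loops, the column indices form $l(\pi)$ loops, and the non-empty words $u_{\pi,i}$ read along the column loops have total length $m$. Each of the $m$ pairs joins a row loop to a column loop, and the resulting graph is connected. Hence $k(\pi)+l(\pi)\le m+1$. Exactly one pairing has $k(\pi)=m$, and it contributes $L_Z(u)$.

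By \eqref{eq:Wishart}, both sides of \eqref{eq:Wick} are polynomials in the values of $L_Z$ on words of length at most $m$. These vectors of values are closed under addition. They span the corresponding space of trace functions, since a symmetric polynomial with identically zero trace is a sum of commutators \cite[Theorem 2.1]{KS}. So they are Zariski dense in that space, and the identity extends to every trace function.

Now let $Z$ be the random tuple of Section~\ref{sec:E}, and put $y=\lambda L+L_Z/N$. By \eqref{eq:Wishart} we have $e^{\kappa+\psi}=\Ex\,e^{\kappa_{Ny}}$. Thus
\[
E(\tr u)=\sum_\pi N^{k(\pi)+l(\pi)-m}\,\Ex\prod_iy(u_{\pi,i}).
\]
For $|v|\le m$ we have $|\tr v(W)|\le3K2^m$, so Lemma~\ref{lem:w}(a) gives $|\Ex\,y(v)-\lambda L(v)|\le C\lambda\eta$. By the same lemma, a joint cumulant of order $s\ge2$ of the shifted Poisson sums $y(u_{\pi,i})$ is $O(N^{1-s})$. So the expectation of each product is the product of the expectations, up to $O(1/N)$.

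The pairing with $k(\pi)=m$ contributes $\lambda NL(u)$, with error at most $C\lambda\eta N$. The other pairings with $l(\pi)=1$ contribute $O(1)$. Those with $l(\pi)\ge2$ contribute at most $CN(\lambda\Lambda)^2+O(1)$ in absolute value.
\end{proof}

\subsection{The moments of $E$}

\begin{lemma}\label{lem:moments}
There is a constant $C_1\ge1$ such that, for all large $N$, every form $p$ of degree $j$ with $J<j\le2J$ satisfies
\[
|E(p)|\le\big(C_1\sqrt KJ/\sigma_1\big)^j\|p\|_\infty,\qquad\text{where }\|p\|_\infty=\max_{\|X\|=1}|p(X)|.
\]
\end{lemma}
\begin{proof}
We use $\|VZV^\top\|\le\|V\|_\op^2\|Z\|$ and the standard bound
\begin{equation}\label{eq:Gauss}
(\Ex\|V\|_\op^k)^{1/k}\le C(\sqrt N+\sqrt M+\sqrt k)
\end{equation}
for an $N\times M$ standard Gaussian matrix (see~\cite[Section 7.3]{Ver}).

\emph{The factor $e^\kappa$.} Let $q$ be a form of degree $i$, with $1\le i\le N$. Consider a product of traces $\tr u(T')$ of total length $i$. Place an independent Gaussian vector between each two cyclically consecutive letters of each word. The product then equals $\Ex\prod_{s=1}^i\langle T,\xi_s\rangle$. Here, if the $s$th letter is $x_a$ and lies between $z$ and $\tilde z$, the only non-zero component of $\xi_s$ is $(z\tilde z^\top+\tilde zz^\top)/N$, in position $a$. With independent signs $\epsilon_s$,
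\[
\partial_{\xi_1}\cdots\partial_{\xi_i}q=\Ex_\epsilon\Big[\epsilon_1\cdots\epsilon_i\,q\Big(\sum_s\epsilon_s\xi_s\Big)\Big].
\]
We have $\sum_s\epsilon_s\xi_s=V\tilde ZV^\top/N$, where $V$ is $N\times i$ and $\|\tilde Z\|\le2\sqrt i$. By \eqref{eq:Gauss}, the product of traces applied to $q$ has absolute value at most $(C\sqrt i)^i\|q\|_\infty$.

The degree $i$ part of $e^\kappa$ is a combination of such products. Since $L$ is supported on lengths $2,\dots,K$, the absolute values of the coefficients sum to at most $y^{-i}e^{C'Ny^2}$ for any $0<y\le1$. Taking $y=\sqrt{i/N}$ gives
\begin{equation}\label{eq:kappamoment}
|(e^{\kappa(\partial)}q)(0)|\le(C'\sqrt N)^i\|q\|_\infty.
\end{equation}

\emph{The tuple $\Xi$.} The tuple $Z$ has size $M\le3K\ell$, where $\ell$ is Poisson with mean at most $N/K$. Since $j=o(N)$, we have $\Ex(1+M/N)^{2j}\le\Ex\,e^{6Kj\ell/N}\le e^{12j}$ for large $N$. Next, $\|Z\|^2=4gKU$ with $U=\sum_it_i^2$. Put $\theta=\sigma_1^2/(8(J+1))$. For large $N$, Lemma~\ref{lem:w}(a) gives
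\[
\log\Ex\,e^{\theta U}\le N\int(e^{\theta t^2}-1)w_1\le N\theta\le J.
\]
Hence $\Ex\,U^j\le(j/(e\theta))^j\,\Ex\,e^{\theta U}\le(j/\theta)^j$. By \eqref{eq:Gauss} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Ximoment}
(\Ex\|\Xi\|^j)^{1/j}\le C\sqrt{Kj/\theta}\le C\sqrt KJ/\sigma_1.
\end{equation}

By polarization, the symmetric multilinear form of $p$ has norm at most $e^j\|p\|_\infty$. So the degree $i$ part of $X\mapsto p(\Xi+X)$ has norm at most $\binom jie^j\|\Xi\|^{j-i}\|p\|_\infty$. Now \eqref{eq:E} and \eqref{eq:kappamoment} give $|E(p)|\le e^j\|p\|_\infty\Ex(\|\Xi\|+C'\sqrt N)^j$. The lemma follows from \eqref{eq:Ximoment}, since $\sqrt N=o(J)$.
\end{proof}

\subsection{Block diagonal matrices}

\begin{lemma}\label{lem:blocks}
Fix $N$, let $\phi=\tr f$ on $\mathcal V_N$, and let $R,\sigma\ge1$. Let $\omega$ be a probability measure of full support on the unit sphere of $\mathcal V_N$. Suppose that a linear functional $\nu_0$ vanishes on all forms of sufficiently large degree, that $\nu_0(1)=1$ and $\nu_0(\phi)\le-\gamma\le-2$, and that
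\begin{equation}\label{eq:almost}
\nu_0(p^2)\ge-\frac1{2\beta(R,\sigma)}\sum_jR^{2j}\int p_j^2\,d\omega
\end{equation}
for every polynomial $p$. Then $\liminf_n\delta_n(f)^m/n\ge c\gamma\sigma^m/N$.
\end{lemma}
\begin{proof}
Put $k=\lfloor n/N\rfloor$. On tuples with $k$ diagonal blocks of size $N$ and zeros elsewhere, $\tr f$ restricts to $F_k=\phi(X^{(1)})+\dots+\phi(X^{(k)})\ne0$. Given a certificate for $\tr f$, take the terms of lowest degree in the remaining entries on both sides, and give those entries generic values. The lowest part of a sum of squares is a sum of squares, so $\delta(F_k)\le\delta_n(f)$. We may therefore suppose that $\delta(F_k)=2\Delta$ is finite, and bound $\Delta$ from below. In this proof, $C'$ denotes constants independent of $k$ and $\Delta$.

Put $D=\Delta+m+1$, and define
\[
\mu(p)=\iint p(tX)\,w_{D,\sigma}(t)\,dt\,d\omega(X),\qquad \nu=\nu_0+\mu.
\]
By \eqref{eq:almost} and Lemma~\ref{lem:w}(c), we have $\nu(p^2)\ge\mu(p^2)/2$ for $\deg p<D$. So $\nu(pq)$ is an inner product on these polynomials, and we write $\|p\|_\nu$ for its norm. Lemma~\ref{lem:w}(a) gives $1\le\nu(1)\le2$ and $\nu(\phi)\le-\gamma/2$ and $\|\phi\|_\nu\le C'$.

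Let $\mathcal H_l$ be the space of polynomials of degree at most $l$ that are orthogonal to all polynomials of degree less than $l$. Let $\deg p\le\Delta$, write $p=\sum_lp^{(l)}$ with $p^{(l)}\in\mathcal H_l$, and put $\tilde p=p-p^{(0)}$. Since $p^{(0)}$ is constant,
\[
\nu\big(\phi\,(p^{(0)})^2\big)+2\nu(\phi\,p^{(0)}\tilde p)\le-\frac\gamma4\|p^{(0)}\|_\nu^2+C'\|p^{(0)}\|_\nu\|\tilde p\|_\nu\le-\frac\gamma8\|p\|_\nu^2+C'\|\tilde p\|_\nu^2.
\]
We estimate $\nu(\phi\tilde p^2)$ using three facts.
\begin{itemize}
\item By orthogonality, $\nu(\phi\,p^{(l)}p^{(l')})=0$ when $|l-l'|>m$.
\item The number $\nu_0(\phi\,p^{(l)}p^{(l')})$ involves only boundedly many homogeneous parts of $p^{(l)}$ and $p^{(l')}$. By Lemma~\ref{lem:w}(c) and the full support of $\omega$, its absolute value is at most $C'\|p^{(l)}\|_\nu\|p^{(l')}\|_\nu$.
\item For $1\le l\le\Delta$, applying Lemma~\ref{lem:w}(b) $d$ times gives
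\[
\mu\big(\|X\|^m(p^{(l)})^2\big)\le C(lD/\sigma^2)^d\|p^{(l)}\|_\nu^2\le ClD^{m-1}\sigma^{-m}\|p^{(l)}\|_\nu^2.
\]
\end{itemize}
Since $|\phi(X)|\le\|X\|^m$, these facts and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:number}
\nu(\phi p^2)\le-\frac\gamma8\|p\|_\nu^2+\big(C'+CD^{m-1}\sigma^{-m}\big)\sum_ll\,\|p^{(l)}\|_\nu^2.
\end{equation}

The product functional $\nu^{\otimes k}$ is positive on non-zero squares of polynomials of degree less than $D$. A polynomial $q$ of total degree at most $\Delta$ in the $k$ blocks lies in the orthogonal sum of the spaces $\mathcal H_{l_1}\otimes\dots\otimes\mathcal H_{l_k}$ with $\sum_il_i\le\Delta$. Applying \eqref{eq:number} in each tensor factor and adding,
\[
\nu^{\otimes k}(F_kq^2)\le\Big(-\frac{\gamma k}8+C'D+CD^m\sigma^{-m}\Big)\nu^{\otimes k}(q^2).
\]
By the choice of $\Delta$, there are non-zero $q_i$ of degree at most $\Delta$ for which $F_k\sum_iq_i^2$ is a sum of squares of polynomials of degree less than $D$. So the factor in parentheses is non-negative. As $k\to\infty$, this forces $D\to\infty$ and then $\liminf\Delta^m/k\ge c\gamma\sigma^m$.
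\end{proof}

\subsection{Choosing the trace function}

\begin{proposition}\label{prop:lower}
There is a constant $C_2$ with the following property. Let $\sigma\ge1$, $K\ge m$, and $\zeta=e^{-C_2\sigma\sqrt K}$. Suppose $L$ is $(K,\zeta)$-admissible, with $L(f)=-1$ and $|L(u)|\le\Lambda$ for $|u|\le m$. Then
\[
\liminf_n\delta_n(f)^m/n\ge c\sigma^m/\Lambda^2.
\]
\end{proposition}
\begin{proof}
Take $\sigma_1=32C_1\sigma\sqrt K$ and $\lambda=c/\Lambda^2$. Choosing $C_2$ large makes $\eta=C_0\zeta e^{8\sigma_1}$ as small as we wish, uniformly in $\sigma$ and $K$. With $c$ small, Lemma~\ref{lem:value} then gives $E(\tr f)\le-\lambda N/2$ for large $N$.

Put $R=J/(16\sigma)$. By Lemma~\ref{lem:moments} and the Hahn--Banach and Riesz theorems, for $J<j\le2J$ there is a probability measure $\omega_j$ on the unit sphere such that $|E(p)|\le(R/2)^j\int|p|\,d\omega_j$ for all forms $p$ of degree $j$. Let $\omega$ be the average of these $J$ measures and the uniform measure, so that $\omega_j\le(J+1)\omega$.

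Define $\nu_0(p)=E(p_0+\dots+p_J)$. By Proposition~\ref{prop:psd},
\[
\nu_0(p^2)=E\big((p_0+\dots+p_J)^2\big)-\sum_{\substack{i,j\le J\\ i+j>J}}E(p_ip_j)\ \ge\ -(J+1)^22^{-J}\sum_{j\le J}R^{2j}\int p_j^2\,d\omega.
\]
Since $\beta(R,\sigma)=C_0R^{2m+2}e^{J/2}$ and $e^{1/2}<2$, this implies \eqref{eq:almost} for large $N$. Fix one sufficiently large $N$, and apply Lemma~\ref{lem:blocks} with $\gamma=\lambda N/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Suppose $\tau(f(Y))=-\alpha<0$. After scaling $Y$ and replacing it by $Y\oplus(-Y)$, we may assume that $H(Y)\le1/16$ and that words of odd length have trace $0$. Put $L(u)=\operatorname{Re}\tau(u(Y))/\alpha$ for $|u|\le K$, and $L(u)=0$ for longer words. Then $L(f)=-1$, and we may take $\Lambda=1/\alpha$ for every $K\ge m$.

Let $p=p_1+\dots+p_K$ be a real non-commutative polynomial, and let $|p|$ be the Euclidean norm of its coefficients. The bound on $H(Y)$ gives $\sum_{|u|=j}\tau(u(Y)u(Y)^*)\le16^{-j}$, so the $L^2(\tau)$ norm of $p_j(Y)$ is at most $4^{-j}|p_j|$. Hence
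\[
\alpha L(pp^*)\ge\tau\big(p(Y)p(Y)^*\big)-\sum_{i+j>K}4^{-i-j}|p_i||p_j|\ge-2^{-K}|p|^2.
\]
So $L$ is $(K,2^{-K}/\alpha)$-admissible. For any $\sigma\ge1$ we have $2^{-K}/\alpha\le e^{-C_2\sigma\sqrt K}$ once $K$ is large. Proposition~\ref{prop:lower} gives $\liminf\delta_n(f)^m/n\ge c\alpha^2\sigma^m$, and $\sigma$ is arbitrary.
\end{proof}

If $f$ is not universally trace-positive, then neither is $f+\varepsilon H^d$ for small $\varepsilon$. So the last sentence of Theorem~\ref{thm:main} follows from parts (a) and (b).

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Choose a symmetric tuple $Z$ at which the words of length at most $d$ are linearly independent. For example, on the span of these words, let $Z_a$ be truncated left multiplication by $x_a$ plus its transpose. Replace $Z$ by $Z\oplus(-Z)$, so that $L_Z$ vanishes on words of odd length. The quadratic form $L_Z(pp^*)$ is positive definite on forms of degree $d$. So the Gram matrices of a convergent sequence in $\Theta$ are bounded, and $\Theta$ is closed.

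Separate $f$ from $\Theta$, and symmetrize under reversal. This gives a trace function $L_0$, supported on words of length $m$, which is non-negative on $\Theta$ and negative at $f$. Add a small positive multiple of $L_Z$ on the words of length at most $m$, and rescale. We obtain a trace function $L_1$, supported on lengths $2,\dots,m$, with $L_1(f)=-1$.

The block of $[L_1(uv^*)]$ with $1\le|u|,|v|\le d$ is positive definite. By a Schur complement, the matrix indexed by all non-empty words of length at most $m$ becomes positive semidefinite when a large number $b$ is added to each diagonal entry with $|u|>d$. For $0<\theta<1$, put $L(u)=\theta^{|u|-m}L_1(u)$. Multiplying on both sides by the diagonal matrix with entries $\theta^{|u|-d}$ shows that $L$ is $(m,b\theta^2)$-admissible. We still have $L(f)=-1$. For small $\theta$, Proposition~\ref{prop:lower} applies with $K=m$ and $\sigma=1$.
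\end{proof}

\section{Proof of the corollaries}\label{sec:cor}

The first proof uses the relation between quantum correlations and completely positive semidefinite matrices, as in~\cite{SV}.

\begin{proof}[Proof of Corollary~\ref{cor:Connes}]
By \cite{DP} and \cite{KPS}, the negative answer to Connes' problem in~\cite{MIP} has the following consequence. There are finitely many projections $e_{ia}$ in a tracial von Neumann algebra, with $\sum_ae_{ia}=1$ for each $i$, such that the array $\tau(e_{ia}e_{jb})$ is not a limit of finite-dimensional quantum correlations. These correlations include every array $\tr(M_{ia}PM_{jb}P)$ formed from real positive semidefinite matrices with $\sum_aM_{ia}=I$ and $\tr P^2=1$.

Suppose that $\tau(e_{ia}e_{jb})$ were a limit of arrays $\tr(P_{ia}P_{jb})$ with real positive definite $P_{ia}$. Put $P_i=\sum_aP_{ia}$ and $M_{ia}=P_i^{-1/2}P_{ia}P_i^{-1/2}$. Then $\tr(P_iP_j)\to1$ for all $i$ and $j$. In Schatten norms, \cite[Theorem X.1.3]{Bhatia} gives
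\[
\|P_i^{1/2}-P_1^{1/2}\|_4^2\le\|P_i-P_1\|_2\to0.
\]
By H\"older's inequality, $\tr(M_{ia}P_1M_{jb}P_1)/\tr P_1^2\to\tau(e_{ia}e_{jb})$, a contradiction.

The arrays $\tr(P_{ia}P_{jb})$ form a convex cone. Separation from its closure gives a symmetric quartic $f_0=\sum c_{ia,jb}\,x_{ia}^2x_{jb}^2$ which has non-negative trace on all symmetric matrices, with $\tau(f_0(e))<0$. For large $b$, the form $f=bf_0+H^2$ is not universally trace-positive. Now apply Theorem~\ref{thm:main}(b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:BMV}]
The dichotomy in (a) is Theorem~\ref{thm:main}(c). By \cite[Proposition 3.8]{CDTA}, $S_{8,4}\notin\Theta$. If $S_{m,r}(x,y)\in\Theta$, then $S_{m,r}(x^2,y^2)\in\Theta$. For even $m$ and $r$, the latter fails when $6\le r\le m-10$ and when $(m,r)=(12,6)$ by \cite[Propositions 2.4 and 2.5]{CDTA}, and when $(m,r)=(16,8)$ by~\cite{CKP}. Exchanging $r$ and $m-r$ gives the remaining cases listed.

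For (b), the form $S_{m,r}(x^2,y^2)$ has degree $2m$ and is universally trace-positive by \cite[Theorem A]{PRT}. Apply parts (a) and (c) of Theorem~\ref{thm:main}, using that $\Theta$ is closed. The case $(6,3)$ lies outside $\Theta$ by \cite[Example 3.5]{KSBMV}.
\end{proof}

\subsection{Remarks}

Our upper bound uses the term $\varepsilon H^d$, and its constant depends on $f$ and $\varepsilon$. It gives no upper bound for the unperturbed coefficients $S_{m,r}\notin\Theta$, whose traces have non-trivial zeros. We do not know the exact order of $\delta_n(S_{8,4})$.

Part (b) of Theorem~\ref{thm:main} gives no rate of divergence. It would be interesting to know whether failure in some tracial von Neumann algebra always forces an exponent strictly larger than $1/m$.

\end{document}
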